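\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ex}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\abs}[1]{\left| #1\right|}
\newcommand{\norm}[1]{\left\| #1\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example}

\title{A Depth-Free Gordon Theorem for Gaussian ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a Gaussian ReLU network of minimal width $n$ reproduces its infinite-width correlation kernel, uniformly over an arbitrary input set $X$, up to an error of order $(w(X)+1)/\sqrt n$. Here $w(X)$ is the Gaussian width of $X$, and the constant does not depend on the depth. This rate is optimal already for one layer. For general input sets, iterating the known one-layer results gives bounds that grow exponentially with the depth. The main step is to show that the Gaussian width of the data does not grow as they pass through the network.
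\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Definition of the model}
Much of the theory of deep learning replaces a randomly initialized network by its infinite-width limit, in which the angles between hidden representations follow a deterministic recursion. Statements about robustness, margins or invertibility need this replacement to be valid for \emph{all} admissible inputs at once. We determine a width that guarantees this at every depth.

Fix a \emph{depth} $L\ge1$, an input dimension $n_0$ and \emph{widths} $n_1,\ldots,n_L$, and set
\[
n=\min\{n_1,\ldots,n_L\}\,.
\]
We write $\abs{z}$ for the Euclidean norm and $z_\pm=\max\{\pm z,0\}$, taken coordinatewise. The network is given by
\begin{equation}
h^{(0)}(x)=x\,,\qquad h^{(l)}(x)=\big(W^{(l)}h^{(l-1)}(x)\big)_+\,,\qquad l=1,\ldots,L\,.
\end{equation}

\begin{assumption}
The matrices $W^{(l)}\in\R^{n_l\times n_{l-1}}$ are independent. Each has i.i.d.\ centered Gaussian entries, whose variance is positive and may depend on $l$.
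\end{assumption}

\begin{assumption}
The inputs form a non-empty compact subset $X$ of the unit sphere $\Sph^{n_0-1}$.
\end{assumption}

Let $X_l=\{x\in X\colon h^{(l)}(x)\neq0\}$ be the set of inputs that survive $l$ layers. For $x,x'\in X_l$, define the normalized representation and the \emph{correlation kernel} by
\begin{equation}
y^{(l)}(x)=\frac{h^{(l)}(x)}{|h^{(l)}(x)|}\,,\qquad \hat k_l(x,x')=\big\langle y^{(l)}(x),y^{(l)}(x')\big\rangle\,.
\end{equation}
These do not depend on the variances, which we set to one from now on. The normalization is needed for any depth-free statement: for equal widths, $\log|h^{(L)}(x)|$ has fluctuations of order $\sqrt{L/n}$, see \cite{HN20}. As $n\to\infty$ with $L$ fixed, $\hat k_L$ converges to the iterated arc-cosine kernel of \cite{CS09},
\begin{equation}
k_L(x,x')=\varrho^{\circ L}\big(\ip{x,x'}\big)\,,\qquad \varrho(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}\,,\quad\theta\in[0,\pi]\,.
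\end{equation}

We measure the size of a set $K\subset\R^d$ by its \emph{Gaussian width}
\[
w(K)=\E_\gamma\Big[\sup_{h\in K}\ip{\gamma,h}\Big]\,,\qquad w(\emptyset)=0\,,
\]
where $\gamma$ is a standard Gaussian vector, independent of $K$ if $K$ is random.

\begin{example}
The following bounds are standard, see \cite{Ver18}.
\begin{itemize}
\item A finite set has $w(X)^2\le 2\log\abs{X}$.
\item The unit sphere of a $k$-dimensional subspace has $w(X)^2\le k$.
\item The approximately sparse vectors $\{x\in\Sph^{n_0-1}\colon\norm{x}_{\ell^1}\le\sqrt s\}$ have $w(X)^2\le 2s\log(2n_0)$.
\item The $k\times k$ matrices of unit Frobenius norm and nuclear norm at most $\sqrt s$ have $w(X)^2\le4sk$.
\end{itemize}
\end{example}

Gordon's theorem \cite{Gor88} says that a rescaled Gaussian matrix with about $w(X)^2/\e^2$ rows preserves all norms on $X$ up to $\e$. Giryes, Sapiro and Bronstein \cite{GSB16} proposed that deep Gaussian ReLU networks obey a principle of the same kind. They treated one layer, and pointed out that to pass to the whole network one has to show that the Gaussian width does not grow significantly from layer to layer. In its place they gave a bound on covering numbers, which loses a factor in each layer. Further one-layer estimates in terms of the Gaussian width, with applications to two layers, are in \cite{DGJS22}. The recent preprint \cite{Inf26} studies the recovery of inputs when a first layer, sized by the Gaussian width, is followed by wider layers.

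The obstacle is easy to describe. The ReLU is $1$-Lipschitz, but it shrinks norms by a factor $\sqrt2$. After normalization, the contraction principle therefore lets the Gaussian width grow by $\sqrt2$ per layer. Chaining arguments also lose a constant factor per layer. Either way, the resulting requirement on $n$ is exponential in $L$.

Better bounds are known for special input sets. For a single pair of inputs and $\e\lesssim1/L$, width $L^2\e^{-2}\log(L/\delta)$ suffices for accuracy $\e$ with probability $1-\delta$, even without normalization \cite{DFS16}. Uniform bounds along curves, for widths at least linear in $L$, are proved in \cite{BGW21}. For a whole low-dimensional input space, the papers \cite{HV18,DRZ20} require every layer to be wider than the previous one by at least a constant factor. In \cite{Coc22} this is relaxed by counting linear regions, and the width still has to grow with $L$. Such counts depend on the dimension of $X$, which is full in the last two examples above when $s>1$. At fixed depth and for $n\to\infty$, large deviation principles are available for finitely many inputs \cite{MPT24,Vog24} and on compact sets \cite{MPPTT26}.

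\subsection{Our contributions}
We solve the problem for arbitrary input sets. Theorem \ref{thm:main} shows that
\begin{equation}\label{eq:width}
n\ \ge\ C\left(\frac{w(X)^2+\log(1/\delta)}{\e^2}+\log L\right)
\end{equation}
suffices for $\sup_{X\times X}|\hat k_L-k_L|\le\e$ with probability $1-\delta$. The first term is what a single layer requires. The second term only serves to prevent inputs from being mapped to zero. Proposition \ref{prop:lower} shows that neither term can be reduced in a bound of this form.

The proof rests on Theorem \ref{thm:width}, which establishes the property asked for in \cite{GSB16}: at every depth, the Gaussian width of the data is at most $w(X)+O(1)$. The constant in front of $w(X)$ is exactly one.

Our starting point is Gordon's min--max inequality \cite{Gor85}. It was used to bound how far a chosen projection of Gaussian data can move from a Gaussian sample in \cite{MZ22}, and to study the injectivity of one ReLU layer in \cite{MBBDN23}. Stojnic \cite{Sto24} applied it to several layers and observed numerically, for up to four layers, that the expansion needed for injectivity saturates. We add two ingredients.
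\begin{itemize}
\item A deterministic inequality for the ReLU (Lemma \ref{lem:det}) shows that a layer of $N$ neurons preserves a Gaussian width $w$ at most to first order, and reduces it by at least a multiple of $w^2/\sqrt N$ at second order.
\item Gordon's inequality involves an auxiliary Gaussian variable, which is usually discarded at the price of a factor two in probability. We work with Laplace transforms, where this variable cancels exactly against the leading fluctuation of the layer. The remaining error is small enough to be absorbed by the second-order gain.
\end{itemize}

The non-linearity is essential in Theorem \ref{thm:main}. In a linear network of fixed width, the correlation of two orthogonal inputs tends to one in absolute value as $L\to\infty$, because the Lyapunov exponents are distinct \cite{New86}. The infinite-width correlation stays equal to zero.

\subsection{Results}
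Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, and $\norm{\cdot}_p$ is the $L^p$ norm of a random variable. Set
\[
\Err_L=\sup_{x,x'\in X_L}\big|\hat k_L(x,x')-k_L(x,x')\big|\,,
\]
with $\Err_L=0$ if $X_L=\emptyset$. The set $X_l$ is open in $X$ and $y^{(l)}$ is continuous on it. Hence suprema over inputs can be restricted to a fixed countable dense subset of $X$, and are measurable.

\begin{theorem}\label{thm:main}
For all $L$, all $n_0,\ldots,n_L$, all $X$ and all $p\ge1$,
\begin{equation}\label{eq:main}
\norm{\Err_L}_p\le C\,\frac{w(X)+\sqrt p}{\sqrt n}\,.
\end{equation}
If $w(X)\le\sqrt n/12$, then also
\begin{equation}\label{eq:death}
\P(X_L\neq X)\le CL\ex^{-cn}\,.
\end{equation}
Consequently, if $\e,\delta\in(0,1/2]$ and \eqref{eq:width} holds, then with probability at least $1-\delta$ we have $X_L=X$ and $|\hat k_L(x,x')-k_L(x,x')|\le\e$ for all $x,x'\in X$.
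\end{theorem}

As an application, label the inputs by $\chi\colon X\to\{\pm1\}$. The squared margin with which a kernel $k$ separates the two classes is the infimum of $\sum_{i,j}p_ip_j\chi(x_i)\chi(x_j)k(x_i,x_j)$ over all finitely supported probability measures $\sum_ip_i\delta_{x_i}$. It changes by at most $\e$ if $k$ changes by at most $\e$ uniformly. So if $k_L$ has margin $\tau$, the finite network has margin at least $\tau/2$ with probability $1-\delta$, once \eqref{eq:width} holds with $\e=\tau^2/2$. The classes may be infinite.

Write $K_l=\{y^{(l)}(x)\colon x\in X_l\}\subset\Sph^{n_l-1}$ for the data at layer $l$, so that $K_0=X$.

\begin{theorem}\label{thm:width}
For all $1\le l\le L$ and $1\le t\le c\sqrt n$,
\begin{equation}\label{eq:w1}
\P\big(w(K_l)>w(X)+Ct\big)\le\ex^{-t^2}\,.
\end{equation}
If $n_1=\cdots=n_L=n$, then moreover, whatever $X$ and $n_0$ are,
\begin{equation}\label{eq:w2}
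\P\Big(w(K_l)>C\Big(\frac{\sqrt n}{l}+t\Big)\Big)\le\ex^{-t^2}\,.
\end{equation}
\end{theorem}

The next result gives the converse to Theorem \ref{thm:main}.

\begin{proposition}\label{prop:lower}
Let $n_1=\cdots=n_L=n$.
\begin{enumerate}
\item For every $X$, if $\P(X_L=X)\ge1/2$, then $n\ge\log_2L$.
\item For every $L$ there are $c_L,C_L>0$ with the following property. If $X$ is the standard basis of $\R^{2k}$, $t\ge0$ and $C_L\le\log k+t^2\le n/2$, then
\[
\P\Big(\Err_L\ge c_L\frac{w(X)+t}{\sqrt n}\Big)\ge\frac{\ex^{-t^2}}{16}\,.
\]
\end{enumerate}
\end{proposition}

Thus the rate in \eqref{eq:main} is optimal at each fixed depth. We do not claim that $c_L$ stays bounded away from zero as $L$ grows.

\textbf{Organization of the paper}:
\begin{itemize}
\item Section \ref{sec:laplace} turns Gordon's inequality into a comparison of Laplace transforms.
\item Section \ref{sec:layer} contains the second-order estimate for one ReLU layer.
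\item Section \ref{sec:induction} combines the two and proves Theorem \ref{thm:width} and Equation \eqref{eq:death}.
\item Section \ref{sec:kernel} completes the proof of Theorem \ref{thm:main}.
\item Section \ref{sec:lower} proves Proposition \ref{prop:lower}.
\end{itemize}

\section{Proof}

We use two standard facts, see \cite{BLM13,Ver18}. \emph{Gaussian concentration} states that if $F$ is $1$-Lipschitz and $\xi$ is a standard Gaussian vector, then $\E[\ex^{\lambda F(\xi)}]\le\ex^{\lambda\E[F(\xi)]+\lambda^2/2}$. \emph{Bernstein's inequality} states that a sum $Y$ of $N$ independent centered variables, each with sub-exponential norm bounded by an absolute constant, satisfies
\begin{equation}\label{eq:bernstein}
\P(Y>x)\le\ex^{-c\min\{x^2/N,\,x\}}\,,\qquad\norm{Y}_p\le C\big(\sqrt{Np}+p\big)\,,\qquad x\ge0\,,\ p\ge1\,.
\end{equation}

In statements about a single layer, $W$ is an $N\times d$ matrix, $\xi,g\in\R^N$ and $\gamma\in\R^d$. They are independent and have i.i.d.\ standard Gaussian entries.

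\subsection{Comparison of Laplace transforms}\label{sec:laplace}

\begin{theorem}[{\cite{Gor85}}]\label{thm:gordon}
Let $(A_{ij})$ and $(B_{ij})$ be finite centered Gaussian arrays. Suppose that for all $i\ne i'$ and all $j,j'$,
\[
\E[A_{ij}^2]=\E[B_{ij}^2]\,,\quad\E[A_{ij}A_{ij'}]\le\E[B_{ij}B_{ij'}]\,,\quad\E[A_{ij}A_{i'j'}]\ge\E[B_{ij}B_{i'j'}]\,.
\]
Then for all real $c_{ij}$, the variable $\min_i\max_j(A_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(B_{ij}-c_{ij})$.
\end{theorem}

\begin{lemma}\label{lem:laplace}
Let $K\subset\Sph^{d-1}$ be non-empty, let $\Phi\colon\R^N\to\R$ be $1$-Lipschitz and let $\lambda>0$. Then
\[
\E\Big[\ex^{\lambda\sup_{h\in K}\Phi(Wh)}\Big]\le\ex^{-\lambda^2/2}\,\E\Big[\ex^{\lambda\Phi(\xi)}\Big]\,\E\Big[\ex^{\lambda\sup_{h\in K}\ip{\gamma,h}}\Big]\,.
\]
\end{lemma}

\begin{proof}
Let $g_0$ be a further independent standard Gaussian variable. For $i=(h,z)\in K\times\R^N$ and $j=u\in\Sph^{N-1}$, set
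\[
A_{ij}=\ip{u,Wh}+g_0\,,\qquad B_{ij}=\ip{u,\xi}-\ip{\gamma,h}\,,\qquad c_{ij}=\ip{u,z}+\Phi(z)\,.
\]
The covariance of $A$ minus that of $B$ equals $(1-\ip{u,u'})(1-\ip{h,h'})$. This is non-negative and vanishes if $h=h'$. So Theorem \ref{thm:gordon} applies to all finite sets of indices.

Stochastic domination is preserved under almost sure limits. Let first the set of $j$'s and then the set of $i$'s increase to a countable dense set. Since $\Phi$ is $1$-Lipschitz,
\[
\inf_z\sup_u\big\{\ip{u,v-z}-\Phi(z)\big\}=\inf_z\big\{\abs{v-z}-\Phi(z)\big\}=-\Phi(v)\,.
\]
We conclude that $\sup_{h\in K}\Phi(Wh)-g_0$ is stochastically dominated by $\Phi(\xi)+\sup_{h\in K}\ip{\gamma,h}$. Now take exponential moments and use independence.
\end{proof}

\subsection{Analysis of one layer}\label{sec:layer}
Fix $\kappa=10^{-4}$ and define
\begin{equation}\label{eq:Phi}
\Psi_N(a)=a+\frac{\kappa\,a_+^2}{\sqrt N}\,,\qquad
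\Phi_g(v)=\sup_{z\in\R^N\colon z_+\ne0}\left\{\Psi_N\Big(\frac{\ip{g,z_+}}{\abs{z_+}}\Big)-\abs{z-v}\right\}\,.
\end{equation}
The function $\Phi_g$ is $1$-Lipschitz and bounded above by $\Psi_N(\abs g)$. The aim of this section is the following estimate.

\begin{proposition}\label{prop:key}
There are a standard Gaussian variable $\eta$ and a variable $V\ge0$, both functions of $(\xi,g)$, such that
\[
\Phi_g(\xi)\le\eta+\frac{V}{\sqrt N}\qquad\text{and}\qquad\E\big[\ex^{V/C_0}\big]\le2\,,
\]
where $C_0\ge1$ is an absolute constant.
\end{proposition}

For $\varphi\in[0,\pi]$, let $\zeta(\varphi)=\xi\cos\varphi+g\sin\varphi$ and put
\begin{equation}
R=\abs{\xi_+}\,,\qquad H(\varphi)=\abs{\zeta(\varphi)_+}^2\,,\qquad M(\varphi)=\sum_{i=1}^N\min\big\{(\xi_i)_-,\ \zeta_i(\varphi)_+\big\}^2\,.
\end{equation}
Note that $H(0)=R^2$, $H(\pi/2)=\abs{g_+}^2$ and $H(\pi)=\abs{\xi_-}^2$. The sum $M(\varphi)$ runs over the neurons that are inactive for $\xi$ and active for $\zeta(\varphi)$. The next lemma shows that each of them causes a loss, whether or not it is active for $z$.

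\begin{lemma}\label{lem:det}
Let $z\in\R^N$ with $z_+\ne0$. Put $y=z_+/\abs{z_+}$, $I=\{i\colon z_i>0\}$ and
\[
a=\ip{g,y},\quad b=\ip{\xi,y},\quad r=\abs{z-\xi},\quad\alpha=\sum_{i\in I}(\xi_i)_-^2,\quad\beta(\varphi)=\sum_{i\notin I}\zeta_i(\varphi)_+^2\,.
\]
Then, for every $\varphi\in[0,\pi]$,
\begin{align}
r^2&\ge R^2+\alpha-b_+^2\,,\label{eq:I}\\
a\sin\varphi+b\cos\varphi&\le\sqrt{H(\varphi)-\beta(\varphi)}\,,\label{eq:II}\\
\alpha+\beta(\varphi)&\ge M(\varphi)\,.\label{eq:III}
\end{align}
\end{lemma}

\begin{proof}
Since $z_i\le0$ for $i\notin I$,
\[
r^2\ge\sum_{i\in I}(z_i-\xi_i)^2+\sum_{i\notin I}(\xi_i)_+^2=\abs{z_+}^2-2b\abs{z_+}+R^2+\alpha\,.
\]
Minimizing over $\abs{z_+}\ge0$ gives \eqref{eq:I}. The left side of \eqref{eq:II} equals $\ip{\zeta(\varphi),y}$, which is at most $\sum_{i\in I}\zeta_i(\varphi)_+y_i$. So \eqref{eq:II} follows from the Cauchy--Schwarz inequality. Finally, \eqref{eq:III} holds term by term.
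\end{proof}

Define $\eta=\ip{g,\xi_+}/R$ if $R>0$, and $\eta=g_1$ otherwise. This is a standard Gaussian variable. For $0<\varphi\le\pi/4$, set
\begin{equation}
Q(\varphi)=\frac{H(\varphi)-H(0)-2\ip{g,\xi_+}\sin\varphi-\frac23M(\varphi)}{\sin\varphi}\,.
\end{equation}

\begin{lemma}\label{lem:prob}
Let $\mu(\varphi)=(\varphi-\sin\varphi)/(2\pi)$ and $c_1=1/(36\pi)$.
\begin{enumerate}
\item We have $\E[H(\varphi)]=N/2$ and $\E[M(\varphi)]=N\mu(\varphi)$.
\item Let $G$ be the event that $\abs\eta\le\kappa\sqrt N$ and that, for all $\varphi\in[0,\pi]$,
\[
\abs{H(\varphi)-N/2}\le\kappa N\qquad\text{and}\qquad\abs{M(\varphi)-N\mu(\varphi)}\le\kappa N\,.
\]
Then $\P(G^c)\le C\ex^{-cN}$.
\item There is a variable $Z\ge0$ with $\norm Z_p\le Cp$ for all $p\ge1$, such that
\[
Q(\varphi)\le Z-c_1N\varphi^2\qquad\text{for all }0<\varphi\le\pi/4\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho_i^2=\xi_i^2+g_i^2$. The function $\zeta_i$ and its first two derivatives are bounded in absolute value by $\rho_i$.

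\textbf{(1)} The vector $\zeta(\varphi)$ is standard Gaussian, which gives the first claim. For the second, write $(\xi_i,g_i)=\rho_i(-\sin s,\cos s)$, where $s$ is uniform on $[0,2\pi)$ and independent of $\rho_i$. Then $\zeta_i(\varphi)=\rho_i\sin(\varphi-s)$. The $i$-th term of $M(\varphi)$ vanishes unless $0<s<\varphi$, and then it equals $\rho_i^2\sin^2(\min\{s,\varphi-s\})$. As $\E[\rho_i^2]=2$, its mean is $\frac2\pi\int_0^{\varphi/2}\sin^2s\,\d s=\mu(\varphi)$.

\textbf{(2)} Both $H$ and $M$ are Lipschitz with constant $2\sum_i\rho_i^2$. This is at most $6N$ outside an event of probability $\ex^{-cN}$. Their means are $4N$-Lipschitz. It therefore suffices to bound the deviations by $\kappa N/2$ on a grid of mesh $\kappa/20$. This follows from \eqref{eq:bernstein}, since the $i$-th summands are bounded by $\rho_i^2$. The bound on $\eta$ is a Gaussian tail estimate.

\textbf{(3)} We have $Q=\sum_iq_i$, where $q_i(\varphi)=u_i(\varphi)/\sin\varphi$ and
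\[
u_i(\varphi)=\zeta_i(\varphi)_+^2-(\xi_i)_+^2-2g_i(\xi_i)_+\sin\varphi-\tfrac23\min\big\{(\xi_i)_-,\zeta_i(\varphi)_+\big\}^2\,.
\]
The derivative of the first term is $2(\zeta_i)_+\zeta_i'$. It is $4\rho_i^2$-Lipschitz and equals $2g_i(\xi_i)_+$ at zero. The minimum in the last term is $\rho_i$-Lipschitz and vanishes at zero. Hence $u_i(0)=0$ and $\abs{u_i'(\varphi)}\le7\rho_i^2\varphi$ almost everywhere on $[0,\pi/4]$. It follows that $q_i$, extended by $q_i(0)=0$, is $C\rho_i^2$-Lipschitz on $[0,\pi/4]$. By Fubini's theorem,
\[
Q(\varphi)-\E[Q(\varphi)]=\int_0^\varphi Y(s)\,\d s\,,\qquad Y(s)=\sum_{i=1}^N\big(q_i'(s)-\E[q_i'(s)]\big)\,,
\]
and \eqref{eq:bernstein} applies to $Y(s)$ for almost every $s$. By part (1) and $\varphi/\sin\varphi\ge1+\varphi^2/6$,
\[
\E[Q(\varphi)]=-\frac N{3\pi}\Big(\frac\varphi{\sin\varphi}-1\Big)\le-2c_1N\varphi^2\,.
\]
So the required inequality holds with
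\[
Z=\int_0^{\pi/4}\big(Y(s)-2c_1Ns\big)_+\,\d s\,.
\]
By the Minkowski and Cauchy--Schwarz inequalities and \eqref{eq:bernstein},
\begin{align*}
\norm Z_p&\le\int_0^{\pi/4}\norm{Y(s)}_{2p}\,\P\big(Y(s)>2c_1Ns\big)^{1/(2p)}\,\d s\\
&\le C\big(\sqrt{Np}+p\big)\int_0^{1}\ex^{-cNs^2/p}\,\d s\le Cp\,,
\end{align*}
because the last integral is at most $\min\{1,C\sqrt{p/N}\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We first work on $G$. There,
\[
N/3\le R^2\le N\,,\qquad\abs{\xi_-}^2\le\tfrac32R^2\,,\qquad\sup_\varphi H(\varphi)\le N\,.
\]
Fix $z$ with $z_+\ne0$ and use the notation of Lemma \ref{lem:det}. Note that $a\le\abs{g_+}\le\sqrt N$. We claim that
\begin{equation}\label{eq:claim}
\Psi_N(a)-r\le\eta+\frac{2Z+\eta^2}{\sqrt N}\,.
\end{equation}

\textbf{Case 1: $r\le R/\sqrt2$.} If $r=0$, then $a=\eta$ and \eqref{eq:claim} is clear. Otherwise, choose $\varphi\in(0,\pi/4]$ with $r=R\sin\varphi$. By \eqref{eq:I}, $b\ge\sqrt{R^2\cos^2\varphi+\alpha}$. We have $\alpha\le\abs{\xi_-}^2\le3R^2\cos^2\varphi$, and $\sqrt{1+x}\ge1+x/3$ for $0\le x\le3$. Therefore
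\[
b\cos\varphi\ge R\cos^2\varphi+\frac\alpha{3R}\,.
\]
Insert this in \eqref{eq:II}, use $\sqrt x\le R+(x-R^2)/(2R)$, and then use \eqref{eq:III}. This gives
\begin{align*}
a\sin\varphi&\le R\sin^2\varphi+\frac{H(\varphi)-R^2-\beta(\varphi)}{2R}-\frac\alpha{3R}\\
&\le R\sin^2\varphi+\frac{H(\varphi)-H(0)-\frac23M(\varphi)}{2R}\,.
\end{align*}
Dividing by $\sin\varphi$, we get $a\le r+\eta+Q(\varphi)/(2R)$. Now apply Lemma \ref{lem:prob}(3), together with $\varphi\ge r/R$ and $\sqrt N/2\le R\le\sqrt N$:
\begin{equation}\label{eq:second}
a\le r+\eta+\frac Z{\sqrt N}-\frac{c_1r^2}{2\sqrt N}\,.
\end{equation}
Since $a_+\le\sqrt N$, this implies $a_+^2\le a_+(r+\abs\eta)+Z$, and hence $a_+^2\le2r^2+2\eta^2+2Z$. Multiply the last inequality by $\kappa/\sqrt N$ and add it to \eqref{eq:second}. As $2\kappa\le c_1/2$, we obtain \eqref{eq:claim}.

\textbf{Case 2: $r>R/\sqrt2$.} We show that $r-a\ge3\kappa\sqrt N$. If $a\le\sqrt N/3$, this follows from $r>\sqrt{N/6}$. If $a>\sqrt N/3$, choose $\varphi\in(0,\pi)$ with $(b,a)=\sqrt{a^2+b^2}\,(\cos\varphi,\sin\varphi)$. Then \eqref{eq:II} gives
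\[
a^2+b^2\le H(\varphi)-\beta(\varphi)\le N\,.
\]
In particular $\sin\varphi\ge1/3$. Since $\varphi\ge\arcsin(\sin\varphi)\ge\sin\varphi+\frac16\sin^3\varphi$, we get $\mu(\varphi)\ge1/(324\pi)$. By \eqref{eq:I}, \eqref{eq:III} and the definition of $G$,
\[
r^2\ge a^2+H(0)-H(\varphi)+M(\varphi)\ge a^2+\Big(\frac1{324\pi}-3\kappa\Big)N\ge a^2+6.5\,\kappa N\,.
\]
As $a\le\sqrt N$, the right side is at least $(a+3\kappa\sqrt N)^2$, which proves $r-a\ge3\kappa\sqrt N$. Consequently
\[
\Psi_N(a)-r\le\kappa\sqrt N-3\kappa\sqrt N\le\eta\,,
\]
and \eqref{eq:claim} holds in this case too.

On $G^c$ we use the crude bound $\Phi_g(\xi)-\eta\le\Psi_N(\abs g)+\abs g\le(N+2\abs g^2)/\sqrt N$. We may thus take
\[
V=2Z+\eta^2+\big(N+2\abs g^2\big)\mathbf 1_{G^c}\,.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem:prob}(2), the last term has $L^p$ norm at most $C(N+p)\ex^{-cN/p}\le Cp$. Hence $\norm V_p\le Cp$ for all $p\ge1$, which gives the exponential moment.
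\end{proof}

\subsection{Inductive control of the Gaussian width}\label{sec:induction}
Let $c_0=1/(2C_0)$ and fix $1\le\lambda\le c_0\sqrt n$. For $0\le l\le L$, let $S_l=\sup_{h\in K_l}\langle\gamma^{(l)},h\rangle$, where $\gamma^{(l)}$ is a standard Gaussian vector independent of the network, and $S_l=-\infty$ if $K_l$ is empty. We track the finite quantity
\begin{equation}
m_l=\frac1\lambda\log\E\big[\ex^{\lambda S_l}\big]\,,
\end{equation}
where the expectation is over both the network and $\gamma^{(l)}$.

\begin{lemma}\label{lem:step}
For $1\le l\le L$,
\[
m_l+\frac{\kappa\,(m_l)_+^2}{\sqrt{n_l}}\le m_{l-1}+\frac{2C_0\lambda^2}{\sqrt{n_l}}\,.
\]
\end{lemma}

\begin{proof}
Write $N=n_l$, $W=W^{(l)}$ and $g=\gamma^{(l)}$. The function $\Psi_N$ is continuous and increasing. Taking $z=v=Wh$ in \eqref{eq:Phi} therefore shows that
\[
\Psi_N(S_l)\le\sup_{h\in K_{l-1}}\Phi_g(Wh)\,.
\]
Condition on $g$ and on the first $l-1$ layers, and apply Lemma \ref{lem:laplace}. If $K_{l-1}$ is empty, both sides of that lemma vanish. Since $g$ is independent of $K_{l-1}$, we obtain
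\begin{equation}\label{eq:step1}
\E\big[\ex^{\lambda\Psi_N(S_l)}\big]\le\ex^{-\lambda^2/2}\,\E\big[\ex^{\lambda\Phi_g(\xi)}\big]\,\ex^{\lambda m_{l-1}}\,.
\end{equation}

Let $q=\sqrt N/(C_0\lambda)\ge2$. Its conjugate exponent satisfies $q'\le1+2/q$. By Proposition \ref{prop:key} and H\"older's inequality,
\[
\E\big[\ex^{\lambda\Phi_g(\xi)}\big]\le\ex^{q'\lambda^2/2}\,2^{1/q}\le\exp\Big(\frac{\lambda^2}2+\frac{2C_0\lambda^3}{\sqrt N}\Big)\,.
\]
The term $\lambda^2/2$ cancels the first factor on the right of \eqref{eq:step1}.

It remains to bound the left of \eqref{eq:step1} from below. Define $F$ on $[0,\infty)$ by $F(\ex^{\lambda a})=\ex^{\lambda\Psi_N(a)}$ and $F(0)=0$. Its derivative at $\ex^{\lambda a}$ is $\Psi_N'(a)\ex^{\lambda(\Psi_N(a)-a)}$, which is non-decreasing in $a$. So $F$ is convex, and Jensen's inequality gives $\E[\ex^{\lambda\Psi_N(S_l)}]\ge\ex^{\lambda\Psi_N(m_l)}$. Taking logarithms completes the proof.
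\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Let $C_1=\sqrt{2C_0/\kappa}$ and $v_l=(m_l-C_1\lambda)_+$. If $v_l>0$, then $m_l^2-C_1^2\lambda^2\ge v_l^2$, and Lemma \ref{lem:step} gives
\begin{equation}\label{eq:v}
v_l+\frac{\kappa v_l^2}{\sqrt{n_l}}\le v_{l-1}\,.
\end{equation}
This is also true if $v_l=0$. By Gaussian concentration, $m_0\le w(X)+\lambda/2$, so $v_0\le w(X)$. Hence
\begin{equation}\label{eq:m}
m_l\le w(X)+C_1\lambda\qquad\text{for all }0\le l\le L\,.
\end{equation}
By Jensen's inequality in $\gamma^{(l)}$, we have $\E[\ex^{\lambda w(K_l)}\mathbf 1_{K_l\ne\emptyset}]\le\ex^{\lambda m_l}$. Markov's inequality then yields
\begin{equation}\label{eq:markov}
\P\big(w(K_l)>v_l+(C_1+1)\lambda\big)\le\ex^{-\lambda^2}\,.
\end{equation}
With $\lambda=t$ and $v_l\le w(X)$, this is \eqref{eq:w1}.

Now let all widths equal $n$. Since $S_1\le|\gamma^{(1)}|$, we have $m_1\le\sqrt n+\lambda/2$, so $v_l\le\sqrt n$ for all $l\ge1$. For $l\ge2$ with $v_l>0$, Equation \eqref{eq:v} gives
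\[
\frac1{v_l}-\frac1{v_{l-1}}\ge\frac{\kappa}{\sqrt n+\kappa v_l}\ge\frac\kappa{2\sqrt n}\,.
\]
Thus $v_l\le2\sqrt n/(\kappa l)$, and \eqref{eq:w2} follows from \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Equation \eqref{eq:death}]
Take $\lambda=\sqrt n\min\{c_0,1/(12C_1)\}$. We may assume that $\lambda\ge1$, since otherwise $n$ is bounded and the claim holds for large $C$. By \eqref{eq:m}, $m_{l-1}\le\sqrt n/6$ for all $l$.

The function $\Phi(z)=-\abs{z_+}$ is $1$-Lipschitz. If $X_l\ne X_{l-1}$, then $\sup_{h\in K_{l-1}}\Phi(W^{(l)}h)=0$. For $\xi\in\R^{n_l}$ we have $\E\abs{\xi_+}\ge n_l^{-1/2}\sum_i\E[(\xi_i)_+]\ge\sqrt n/3$. By Markov's inequality, Lemma \ref{lem:laplace} and Gaussian concentration,
\[
\P(X_l\ne X_{l-1})\le\exp\big(\lambda(m_{l-1}-\E\abs{\xi_+})\big)\le\ex^{-\lambda\sqrt n/6}\,.
\]
Summing over $l$ proves the claim.
\end{proof}

\subsection{Analysis of the kernel}\label{sec:kernel}
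We now convert the bound on the Gaussian width into a bound on the kernel. It is convenient to work with distances. Define $f\colon[0,2]\to[0,2]$ by $f(D)^2=2-2\varrho(1-D^2/2)$. By \cite{CS09}, unit vectors $h,h'$ satisfy
\begin{equation}\label{eq:mean}
2\,\E\big[\ip{\gamma,h}_+^2\big]=1\,,\qquad2\,\E\Big[\big(\ip{\gamma,h}_+-\ip{\gamma,h'}_+\big)^2\Big]=f\big(\abs{h-h'}\big)^2\,.
\end{equation}

\begin{lemma}\label{lem:f}
For $D,D'\in[0,2]$, we have $f(D)\ge D/\sqrt2$, $f^{\circ L}(D)\le4\pi/L$ and
\begin{equation}\label{eq:f}
\abs{f(D)-f(D')}\le\abs{D-D'}-\frac{\abs{D-D'}^2}{4\pi}\,.
\end{equation}
\end{lemma}

\begin{proof}
Write $D=2\sin(\theta/2)\le\theta$, with $\theta\in[0,\pi]$. Then
\[
D^2=2\int_0^\theta\sin s\,\d s\,,\qquad f(D)^2=2\int_0^\theta\Big(1-\frac s\pi\Big)\sin s\,\d s\,.
\]
So $f(D)^2/D^2$ is a weighted average of $1-s/\pi$ over $[0,\theta]$. It is at least $1-\theta/\pi$. It also decreases in $\theta$ and equals $1/2$ at $\theta=\pi$, which gives the first claim. Differentiating,
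\[
0\le f'(D)=\Big(1-\frac\theta\pi\Big)\frac D{f(D)}\le\sqrt{1-\frac\theta\pi}\le1-\frac D{2\pi}\,.
\]
Integrating and using $D+D'\ge\abs{D-D'}$ gives \eqref{eq:f}. Taking $D'=0$ there shows that $1/f(D)\ge1/D+1/(4\pi)$ for $D>0$, which gives the second claim.
\end{proof}

For a single layer we can afford to lose constant factors, and we use the following known bound on quadratic empirical processes. It is \cite[Theorem 5.5]{Dir15}, with the $\gamma_2$ functional of the index set bounded by its Gaussian width through the majorizing measure theorem \cite{Tal14}. Here $\norm\cdot_{\psi_2}$ is the sub-Gaussian norm.

\begin{theorem}[{\cite{Dir15,Tal14}}]\label{thm:quad}
Let $T$ be a bounded subset of a Euclidean space, and let $(F_\tau)_{\tau\in T}$ be functions on $\R^d$ depending continuously on $\tau$. Suppose that
\[
\norm{F_\tau(\gamma)}_{\psi_2}\le AB\,,\qquad\norm{F_\tau(\gamma)-F_{\tau'}(\gamma)}_{\psi_2}\le A\abs{\tau-\tau'}\qquad\text{for all }\tau,\tau'\in T\,.
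\]
Let $W_1,\ldots,W_N$ be the rows of $W$, let $u\ge1$ and put $\omega=(w(T)+B\sqrt u)/\sqrt N$. Then, with probability at least $1-2\ex^{-u}$,
\[
\sup_{\tau\in T}\Big|\frac1N\sum_{i=1}^NF_\tau(W_i)^2-\E\big[F_\tau(\gamma)^2\big]\Big|\le CA^2\big(\omega^2+B\omega\big)\,.
\]
\end{theorem}

For $x,x'\in X_l$, write $D_l(x,x')=|y^{(l)}(x)-y^{(l)}(x')|$. The error committed by layer $l$ is
\[
\Delta_l=\sup_{x,x'\in X_l}\big|D_l(x,x')-f\big(D_{l-1}(x,x')\big)\big|\in[0,2]\,,
\]
with $\Delta_l=0$ if $X_l$ is empty.

\begin{lemma}\label{lem:Delta}
For all $1\le l\le L$ and $p\ge1$, we have $\norm{\Delta_l}_p\le C(w(X)+\sqrt p)/\sqrt n$.
\end{lemma}

\begin{proof}
Condition on the first $l-1$ layers. Write $K=K_{l-1}$, which we may assume to be non-empty, and $N=n_l$. Fix $t\ge1$, and set
\[
\omega=\frac{w(K)+t}{\sqrt N}\,,\qquad\phi(h)=\sqrt{2/N}\,\big(W^{(l)}h\big)_+\,.
\]
For each $j\ge0$, apply Theorem \ref{thm:quad} with $u=t^2+j$ to
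\[
T_j=\big\{(h,h')\in K^2\colon2^{-j}<\abs{h-h'}\le2^{1-j}\big\}\,,\qquad F_{(h,h')}=\ip{\cdot,h}_+-\ip{\cdot,h'}_+\,.
\]
As the ReLU is $1$-Lipschitz, we can take $B=2^{-j}$ and an absolute constant $A$. Moreover, $w(T_j)\le2w(K)$ and $B\sqrt u\le t$. Apply the theorem also to $T=K$ and $F_h=\ip{\cdot,h}_+$, with $B=1$ and $u=t^2$.

By \eqref{eq:mean} and a union bound, the following holds with probability at least $1-C\ex^{-t^2}$. For all $h,h'\in K$, with $D=\abs{h-h'}$,
\[
\Big|\abs{\phi(h)-\phi(h')}^2-f(D)^2\Big|\le C\big(\omega^2+f(D)\omega\big)\,,\qquad\Big|\abs{\phi(h)}^2-1\Big|\le C\big(\omega^2+\omega\big)\,.
\]
Here we used $2^{-j}<D\le\sqrt2f(D)$ on $T_j$. For $a,b\ge0$, an inequality $|a^2-b^2|\le C(\omega^2+b\omega)$ implies $\abs{a-b}\le C'\omega$, as one sees by treating $b\ge\omega$ and $b<\omega$ separately. So $\abs{\phi(h)-\phi(h')}$ is within $C\omega$ of $f(D)$, and normalizing a non-zero $\phi(h)$ moves it by at most $C\omega$. Hence $\Delta_l\le C\omega$.

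Combining this with \eqref{eq:w1} and $N\ge n$, we find that
\[
\P\Big(\Delta_l>C\,\frac{w(X)+t}{\sqrt n}\Big)\le C\ex^{-t^2}
\]
for $1\le t\le c_0\sqrt n$. For larger $t$ it holds trivially if $C$ is large, since $\Delta_l\le2$. Integrating the tail proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bar D_l(x,x')=f^{\circ l}(\abs{x-x'})$, so that $\hat k_L=1-D_L^2/2$ and $k_L=1-\bar D_L^2/2$. Put
\[
U_l=\sup_{x,x'\in X_l}\big|D_l(x,x')-\bar D_l(x,x')\big|\in[0,2]\,,
\]
with $U_l=0$ if $X_l$ is empty. Then $U_0=0$. Since $\bar D_L\le4\pi/L$ by Lemma \ref{lem:f},
\begin{equation}\label{eq:split}
\Err_L\le\frac{4\pi}LU_L+\frac12U_L^2\,.
\end{equation}
The map $u\mapsto u-u^2/(4\pi)$ is increasing on $[0,2]$, and $X_l\subset X_{l-1}$. So \eqref{eq:f} gives
\begin{equation}\label{eq:U}
U_l\le U_{l-1}-\frac{U_{l-1}^2}{4\pi}+\Delta_l\,.
\end{equation}

Let $\omega=\max_l\norm{\Delta_l}_{2p}\le2$, which we may assume to be positive. We use \eqref{eq:U} in two ways. First, dropping the quadratic term gives $\norm{U_L}_p\le L\omega$. Second, for $s\in(0,1]$ we have $u^2/(4\pi)\ge su-\pi s^2$. Hence $U_l\le(1-s)U_{l-1}+\pi s^2+\Delta_l$, and summing the geometric series gives
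\[
\norm{U_L}_{2p}\le\pi s+\frac\omega s\,.
\]
With $s=\sqrt{\omega/2}$, we get $\norm{U_L^2}_p\le C\omega$. Inserting both bounds in \eqref{eq:split} yields $\norm{\Err_L}_p\le C\omega$. Together with Lemma \ref{lem:Delta}, this proves \eqref{eq:main}.

Equation \eqref{eq:death} was proved in Section \ref{sec:induction}. Finally, assume \eqref{eq:width} with a large enough constant. Markov's inequality and \eqref{eq:main} with $p=\log(2/\delta)$ give $\P(\Err_L>\e)\le\delta/2$. Also $w(X)\le\sqrt n/12$, and \eqref{eq:death} gives $\P(X_L\ne X)\le\delta/2$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
\textbf{(1)} A layer maps a given non-zero vector to zero with probability $2^{-n}$. So $\P(X_L=X)\le(1-2^{-n})^L\le\exp(-L2^{-n})$, which is less than $1/2$ if $L>2^n$.

\textbf{(2)} Define $r\in(0,1/2]$ by $2nr^2=\log k+t^2$. The map $\varrho$ sends $[0,1]$ to itself, and $\varrho'(\cos\theta)=1-\theta/\pi\ge1/2$ there. Hence
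\[
\varrho^{\circ L}(r)\ge\varrho^{\circ L}(0)+2\e\,,\qquad\text{where }\e=2^{-L-1}r\,.
\]
For $1\le j\le k$, let $B_j$ be the event that the basis vectors $e_{2j-1}$ and $e_{2j}$ lie in $X_L$ and that $\hat k_L(e_{2j-1},e_{2j})\ge\varrho^{\circ L}(0)+\e$. Each $B_j$ implies $\Err_L\ge\e$. Let $\mathcal F$ be the $\sigma$-algebra generated by $W^{(2)},\ldots,W^{(L)}$. Given $\mathcal F$, the events $B_j$ are independent and equally likely, because they depend on disjoint pairs of columns of $W^{(1)}$.

Let $\mathbb Q$ be the law under which the first two entries of each row of $W^{(1)}$ are jointly Gaussian with unit variances and correlation $r$, everything else being unchanged. Under $\mathbb Q$, the inputs $e_1,e_2$ propagate like two unit vectors with inner product $r$. Apply Theorem \ref{thm:main} to such a pair, with $\delta=1/4$. Since $2nr^2\ge C_L$, condition \eqref{eq:width} holds if $C_L$ is large, and so $\mathbb Q(B_1)\ge3/4$. The later layers have the same law under $\P$ and $\mathbb Q$. Hence $\mathbb Q(B_1\mid\mathcal F)\ge1/2$ on an event of $\P$-probability at least $1/2$.

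The density $\d\mathbb Q/\d\P$ is independent of $\mathcal F$, and its second moment is $(1-r^2)^{-n}\le\ex^{2nr^2}$. On the above event, the Cauchy--Schwarz inequality therefore gives
\[
\P(B_1\mid\mathcal F)\ge\tfrac14\ex^{-2nr^2}=\frac{\ex^{-t^2}}{4k}\,.
\]
By conditional independence,
\[
\P(\Err_L\ge\e)\ge\frac12\Big(1-\exp\big(-\tfrac14\ex^{-t^2}\big)\Big)\ge\frac{\ex^{-t^2}}{16}\,.
\]
Finally, $w(X)\le\sqrt{2\log(2k)}$ and we may take $C_L\ge1$. So $r\ge c(w(X)+t)/\sqrt n$, which completes the proof.
\end{proof}

\end{document}
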